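# When Pearson Correlation Is Enough: A Sharp Threshold for Privacy Leakage under Gaussian Copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the attributes of a record are correlated, the privatised reports of all of them leak information about each one. This total leakage is often estimated from pairwise statistics, which is unsound for general distributions. We determine when it is sound for ordinal data with a Gaussian copula, allowing any number of attributes and any latent correlation matrix $(\rho_{jk})$, including singular ones. For binary attributes with probabilities bounded away from 0 and 1 and budgets $\varepsilon_j$, the relevant quantity is the load $\kappa=\max_k\sum_j\varepsilon_j|\rho_{jk}|$. If $\kappa<2$, every mechanism that is $\varepsilon_j$-differentially private in each attribute $j$ leaks $O((2-\kappa)^{-2}\sum_j\varepsilon_j|\rho_{jk}|)$ about attribute $k$. At every load above 2, the leakage of such mechanisms can be arbitrarily large. For independent randomised response, this can happen at load 5. At small load, the sum of pairwise leakages equals the worst-case total leakage up to a factor $1\pm O(\kappa)$. For independent local mechanisms and a failure probability $\delta$, we bound the leakage by $O(\sqrt{\ln(1/\delta)})$ times a multiple correlation coefficient, provided these coefficients are below an inverse-logarithmic level.

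## I. Introduction

Under local differential privacy (LDP) [4], users randomise their records before sending them to a collector. A common design perturbs each attribute separately. An adversary who knows how the attributes depend on one another can then use every report to attack a single attribute. Dividing the budget among all $n$ attributes prevents this, at a large cost in accuracy.

Jayawardana, Ulukus, Ding and Thilakarathna [1] ask how much of this cost is necessary. They compute the correlation-induced privacy leakage (CPL) from one attribute to another, and they find that Pearson correlation and mutual information do not determine it. They then calibrate budgets by adding an attribute's own budget to its pairwise CPLs. In their experiment, this sum is close to the total privacy leakage (TPL).

The sum is justified in [1] by sequential composition, an argument that needs the reports to be independent given the target attribute. Without that independence it can fail. Let $X_2,X_3$ be independent fair bits, let $X_1=X_2\oplus X_3$, and apply randomised response with budget $\varepsilon$ to each. Both CPLs into $X_1$ vanish, but its TPL is $\varepsilon+\ln\cosh\varepsilon$.

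Some assumption on the data is therefore needed. We study the Gaussian copula, a standard model for ordinal and binned attributes [5]–[7], and ask three questions.

- **Q1.** Do pairwise correlations bound TPL independently of $n$?
- **Q2.** When is the sum of pairwise CPLs accurate?
- **Q3.** What replaces that sum if a small failure probability is allowed?

Our contributions follow. All assume a Gaussian copula, and the constants depend on how rare an attribute value may be.

- **A sharp threshold.** Below load 2, TPL is bounded by a multiple of a budget-weighted sum of absolute correlations (Theorem 1). This covers joint as well as independent perturbation. Over that class, the constant 2 cannot be increased. For independent perturbation alone, the critical load lies between 2 and 5 (Theorem 2).
- **Accuracy of pairwise accounting.** For binary attributes and small load $\kappa$, the formula of [1] has relative error $O(\kappa)$, and independent randomised response is the worst mechanism to the same accuracy (Theorem 3).
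- **Approximate leakage.** For independent mechanisms, under a smallness condition, a multiple correlation coefficient bounds approximate TPL. Under a further condition on squared correlations, and for small $\delta$, the bound is tight up to $O(\sqrt{\ln(1/\delta)})$ (Theorem 4).

## II. Background

### A. Correlated Attributes

Let $Z\sim\mathcal N(0,\Sigma)$ in $\mathbb R^n$, where $\Sigma=(\rho_{ij})$ has unit diagonal and may be singular. Attribute $j$ has $t_j\ge2$ levels and thresholds $\theta_{j1}<\dots<\theta_{j,t_j-1}$. Its value $X_j$ is the number of these thresholds below $Z_j$. We say that $X$ has a *Gaussian copula*.

The data are *$\beta$-balanced* if every level of every attribute has probability at least $\beta$. Then $t_j\le1/\beta$ and $|\theta_{jl}|\le\sqrt{2\ln(1/\beta)}$. Throughout, $c$ and $C$ are positive constants that depend only on $\beta$ and may change between occurrences.

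### B. Mechanisms

A mechanism $M(y|x)$ is defined for all vectors of levels $x$ and has finitely many outputs.

**Definition 1.** $M$ is *attribute-wise private* with budgets $\varepsilon_1,\dots,\varepsilon_n$ if $M(y|x)\le e^{\varepsilon_j}M(y|x')$ whenever $x$ and $x'$ differ only in attribute $j$. It is *independent* if, in addition, $M(y|x)=\prod_jM_j(y_j|x_j)$.

Independent mechanisms, with each $M_j$ being $\varepsilon_j$-LDP, are the model of [1]. The larger class includes joint perturbation. If the attributes are read as different people's records, it is central differential privacy. Randomised response (RR) keeps a bit with probability $e^\varepsilon/(1+e^\varepsilon)$ and flips it otherwise.

### C. Privacy Leakages and Threat Model

The adversary knows the distribution of $X$, sees the whole output $Y$, and has no other information about the record. Following [1], the TPL of attribute $k$ is

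$$L_k=\max_{y,a,b}\ \ln\frac{P(Y=y\mid X_k=a)}{P(Y=y\mid X_k=b)}.\tag{1}$$

For an independent mechanism, the pairwise CPL $L_{j\to k}$ is (1) with $Y_j$ in place of $Y$. The estimate of TPL used in [1] is

$$S_k=\varepsilon_k+\sum_{j\ne k}L_{j\to k}.\tag{2}$$

The *approximate TPL* $L_k^\delta$ is the least $\varepsilon'\ge0$ such that $P(Y\in A\mid X_k=a)\le e^{\varepsilon'}P(Y\in A\mid X_k=b)+\delta$ for all $A,a,b$.

## III. Theoretical Analysis

### A. Formulation of the Load

**Definition 2.** $M$ has *variation bounds* $V_1,\dots,V_n$ if, for each output $y$, there are nondecreasing functions $u_j$ with total increase at most $V_j$ such that

$$|\ln M(y|x)-\ln M(y|x')|\le\sum_j|u_j(x_j)-u_j(x_j')|\quad\text{for all }x,x'.\tag{3}$$

The *load on attribute $k$* is $\kappa_k=\sum_jV_j|\rho_{jk}|$, and the *load* is $\kappa=\max_k\kappa_k$.

Every attribute-wise private mechanism admits $V_j=(t_j-1)\varepsilon_j$. For binary attributes we always take $V_j=\varepsilon_j$. Independent mechanisms whose likelihoods are unimodal in $x_j$, such as generalised randomised response (GRR), admit $V_j=2\varepsilon_j$ for any number of levels.

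### B. Leakage Below Load Two

**Theorem 1.** *Let $X$ have a Gaussian copula with all thresholds in $[-\Theta,\Theta]$, and let each level of $X_k$ have probability at least $\beta$. Every mechanism with load $\kappa<2$ satisfies*

$$L_k\le C_0\,\kappa_k\left(\frac{(1+\Theta)^2}{(2-\kappa)^2}+\ln\frac1\beta\right),$$

*where $C_0$ is an absolute constant.*

The proof is in Appendix B. Changing $Z_k$ by $s$ shifts each $Z_j$ by $\rho_{jk}s$, and the mechanism notices only if $Z_j$ crosses a threshold. The leakage is therefore controlled by the *posterior* density of each $Z_j$ at its thresholds.

This density is easy to bound if each $Z_j$ has substantial variance given all the others. Pairwise correlations do not guarantee that, and the conditional variances may all be zero. We instead show that the largest posterior density $D$ on $[-\Theta,\Theta]$ satisfies $2D\le1+\Theta+\kappa D$. The factor 2 appears because a density of height $D$ must both rise and fall.

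### C. Leakage Above Load Two

**Theorem 2.** *Fix $T>0$ and $0<b_0\le1$. In each case below there are fair binary attributes with a Gaussian copula, a mechanism with all budgets equal to $\varepsilon$, and an attribute $k$ such that*

$$\kappa\le\kappa_0,\qquad\sum_{j\ne k}\varepsilon|\rho_{jk}|\le b_0,\qquad L_k\ge T.$$

*(a) $\kappa_0>2$ is arbitrary, $\varepsilon>0$ is sufficiently small in terms of $\kappa_0$, and the mechanism is attribute-wise private.*

*(b) $\kappa_0=5$, $0<\varepsilon\le1/20$, and the mechanism is independent RR.*

Appendix C builds a tree in which each level multiplies the posterior density at a threshold by a factor greater than one. Theorems 1 and 2 answer Q1.

For fair bits under RR, $L_{j\to k}=2\operatorname{artanh}(|r|\tanh\frac\varepsilon2)\le\varepsilon|\rho_{jk}|$, where $r=\frac2\pi\arcsin\rho_{jk}$. So in case (b), formula (2) reports at most 5 for every attribute and at most $\varepsilon+b_0$ for the target, whose true leakage is arbitrarily large.

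### D. Accuracy of Pairwise Accounting

For binary attributes, define

$$\Pi_k=\sum_j\varepsilon_j\frac{|\operatorname{Cov}(X_j,X_k)|}{\operatorname{Var}X_k}.\tag{4}$$

For fair bits this is $\sum_j\varepsilon_j|\operatorname{Corr}(X_j,X_k)|$, a weighted sum of observed Pearson coefficients.

**Theorem 3.** *Let $X$ be binary and $\beta$-balanced with a Gaussian copula. Then $c\kappa_k\le\Pi_k\le C\kappa_k$. If $\kappa\le c$, then for every $k$:*

*(a) every attribute-wise private mechanism has $L_k\le(1+C\kappa)\Pi_k$;*

*(b) for independent RR, both $L_k$ and $S_k$ lie between $(1-C\kappa)\Pi_k$ and $(1+C\kappa)\Pi_k$.*

This answers Q2, and the proof is in Appendix D. The error does not grow with $n$, and $\sum_j\varepsilon_j$ may be arbitrarily large.

### E. Approximate Leakage

Let $\Lambda=\operatorname{diag}(\varepsilon_j)$, let $\rho_k$ be column $k$ of $\Sigma$, and put

$$R_k^2=\rho_k^\top\Lambda(I+\Lambda\Sigma\Lambda)^{-1}\Lambda\rho_k,\qquad R=\max_kR_k.\tag{5}$$

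Thus $R_k$ is the multiple correlation between $Z_k$ and the vector $\Lambda Z$ observed in standard Gaussian noise. It satisfies $\varepsilon_k^2/(1+\varepsilon_k^2)\le R_k^2\le\sum_j\varepsilon_j^2\rho_{jk}^2$.

**Theorem 4.** *Let $X$ be $\beta$-balanced with a Gaussian copula, and let $0<\delta\le1/2$.*

*(a) If $R^2\ln(1/\delta)\ln(n/\delta)\le c$, then every independent mechanism satisfies, for every $k$,*

$$L_k^\delta\le CR_k\sqrt{\ln(1/\delta)}.$$

*(b) If $\max_i\sum_j\varepsilon_j^2\rho_{ij}^2\le1$ and $\delta\le cR_k^2$, then some independent mechanism has $L_k^\delta\ge cR_k$. For binary data it is RR.*

This answers Q3, and the proof is in Appendix E. Part (a) places no restriction on the load, so it can apply when Theorem 1 does not.

## IV. Applications

### A. Privacy Budget Calibration

Call a budget vector *safe for $\bar\varepsilon$* if every independent mechanism with those budgets has $\max_kL_k\le\bar\varepsilon$. Put $K=\max_k\sum_j\varepsilon_j|\rho_{jk}|$.

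**Corollary 5.** *Let $X$ be $\beta$-balanced with a Gaussian copula, and let $\bar\varepsilon\le c$.*

*(a) Budgets with $K\le c\bar\varepsilon$ are safe, and safe budgets have $K\le C\bar\varepsilon$.*

*(b) For binary data under independent RR, if either $\max_kS_k$ or $\max_kL_k$ is at most $\bar\varepsilon$, the other is at most $(1+C\bar\varepsilon)\bar\varepsilon$.*

*Proof.* Sufficiency in (a) follows from Theorem 1, since $\kappa\le K/\beta$. For necessity, reduce each attribute to one threshold bit and apply RR with budgets scaled by $\min(1,c/K)$. Merging levels of the target cannot increase its leakage, so Theorem 3 gives $\max_kL_k\ge c\min(K,1)$.

For (b), Theorem 3 makes it enough to show $K\le C\bar\varepsilon$. If $\max_kL_k\le\bar\varepsilon$, the preceding argument applies, because RR with a smaller budget is a post-processing of RR. If $\max_kS_k\le\bar\varepsilon$, then each $\varepsilon_j\le\bar\varepsilon$. Theorem 3 with one nonzero budget then gives $L_{j\to k}\ge c\varepsilon_j|\rho_{jk}|$, and we sum over $j$. ∎

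Up to constants, the safe budgets are thus described by $n$ linear inequalities. These are monotone in $|\rho_{jk}|$, so entrywise upper estimates of the correlations suffice for a valid guarantee.

As an example, take balanced sensor readings with $\rho_{ij}=e^{-(i-j)^2/\ell^2}$ and $1\le\ell\le n$. This matrix is very ill-conditioned for large $\ell$. The largest safe common budget is of order $\bar\varepsilon/\ell$, compared with $\bar\varepsilon/n$ under budget splitting.

### B. Choice of Mechanism

With many levels, the variation bounds in Theorem 1 cannot be replaced by the budgets. This separates GRR from optimised unary encoding (OUE) [10].

**Proposition 6.** *Let $0<\varepsilon\le1/6$ and $T>0$. There is a Gaussian copula with $\max_i\sum_j|\rho_{ij}|\le3$ and a fair binary attribute $k$ for which, at common budget $\varepsilon$, independent OUE has $L_k\ge T$ and independent GRR has $L_k\le C_1\varepsilon$. Here $C_1$ is absolute.*

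The proof is in Appendix F. In the experiments of [1], GRR leaks the most. Those experiments measure pairwise leakage after each report is decoded to a single guess, so the two findings are compatible.

## V. Related Work

**Leakage under LDP.** The algorithms of [1] and the Dependency Triad metric of [2] quantify leakage between two attributes. Aliakbarpour et al. [11] bound total leakage through the total variation distance between conditional laws of all the other attributes. Their bound depends on the sum of the other budgets or on an LDP budget for the whole record. Ours needs neither, but assumes a Gaussian copula.

**Inferential privacy.** Quantity (1) is a Pufferfish guarantee [16], and it is the inferential privacy of Ghosh and Kleinberg [3], the closest earlier work. They identify the worst mechanism for positively affiliated bits. They also prove a bound independent of $n$ under a Dobrushin-type condition, and they exhibit phase transitions for Ising priors. Their Dobrushin-type condition concerns influences given the values of all other attributes, which can be infinite for a singular copula. Theorem 1 uses unconditional correlations of either sign. Song, Wang and Chaudhuri [15] calibrate noise through Wasserstein distances and Markov structure.

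**Gaussian data.** Gaussian priors are studied in [12]–[14] for mechanisms, such as a sum with Laplace noise, whose log-likelihood is Lipschitz in the Gaussian values. Binning makes the likelihood discontinuous in those values, and this produces the threshold found here.

**Techniques.** We use Stein's equation. Bounding the probability of short intervals through a Stein identity is the idea of the concentration-inequality approach to normal approximation [8]. Closing an estimate by maximising over coordinates is in the spirit of Dobrushin's comparison argument, used in [3]. Sums of absolute correlations also govern the Gaussian decoupling inequality of [17].

## VI. Conclusion

For balanced data with a Gaussian copula, pairwise correlations control total leakage below load 2, and over attribute-wise private mechanisms no larger constant works. For binary data at small load, the accounting proposed in [1] is correct to first order.

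### A. Limitations and Future Work

The exact critical load for independent mechanisms remains open within $[2,5]$. We do not know whether the factor $\ln(n/\delta)$ in the hypothesis of Theorem 4(a) is necessary. The constants are not optimised, and the constructions of Theorem 2 use very many attributes. The copula assumption cannot be checked from pairwise tables alone, and the guarantees do not cover adversaries who already know some attributes.

## Appendix A. Gaussian Tools

Let $N$ be standard normal, with density $\varphi$ and distribution function $\Phi$.

**Integration by parts.** For bounded smooth $U$ with bounded gradient, write $\mathbb E_U[\,\cdot\,]=\mathbb E[\,\cdot\,e^{U(Z)}]/\mathbb Ee^{U(Z)}$. Let $W$ be a linear form in $Z$, and let $d_j=\operatorname{Cov}(W,Z_j)$. If $H$ is bounded and uniformly Lipschitz along lines parallel to $d$, then

$$\mathbb E_U[\partial_dH-WH]=-\mathbb E_U[H\,\partial_dU],\qquad\partial_dU=\sum_jd_j\partial_jU.\tag{6}$$

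To see this, condition on $Z-dW/\operatorname{Var}W$, which is independent of $W$, and integrate by parts in $W$. No invertibility of $\Sigma$ is needed.

**Stein's equation.** For bounded $g$, the equation $F'(z)-zF(z)=g(z)-\mathbb Eg(N)$ has the bounded Lipschitz solution

$$F_g(z)=\frac{1-\Phi(z)}{\varphi(z)}\int_{-\infty}^zg\varphi-\frac{\Phi(z)}{\varphi(z)}\int_z^\infty g\varphi.$$

We use three bounds.

- **(S1)** $\|F_g\|_\infty\le\int|g|$.
- **(S2)** If $g=1_{(-\infty,\theta]}$, then $0<F_g\le1$ and $|F_g'|\le1$.
- **(S3)** If $g$ is Lipschitz, then $\|F_g\|_\infty\le2\|g'\|_\infty$.

Bound (S1) follows from the formula, since $(1-\Phi)/\varphi$ decreases and $\Phi/\varphi$ increases. The other two are [8, Lemmas 2.3 and 2.4].

**The density bound.** Call a bounded smooth $U$ *$B$-admissible* if $|\partial_jU(z)|\le w_j(z_j)$, where $w_j\ge0$ is bounded, is supported in $[-B,B]$, and has $\int w_j\le V_j$.

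**Lemma 7.** *If $U$ is $B$-admissible and $\kappa<2$, then for every $j$,*

$$\mathbb E_Uw_j(Z_j)\le V_j\,\frac{1+B}{2-\kappa}.$$

*Proof.* Let $D$ be the largest essential supremum on $[-B,B]$ of the densities of $Z_1,\dots,Z_n$ under $\mathbb E_U$. It is finite because $U$ is bounded.

Let $g$ be a bounded probability density on $[-B,B]$. Define $F(z)=\int_{-B}^zg-\frac12$ on that interval and $F(z)=\frac12\operatorname{sign}(z)e^{B-|z|}$ outside it. Then $F$ is Lipschitz and $|F|\le\frac12$. Inside the interval, $F'=g$ and $zF\le B/2$. Outside it, $zF-F'=\frac12(1+|z|)e^{B-|z|}\le\frac12(1+B)$. Hence $g\le F'-zF+\frac12(1+B)$ almost everywhere.

Apply (6) with $W=Z_i$ and $H=F(Z_i)$:

$$\mathbb E_Ug(Z_i)\le\frac{1+B}2+\frac12\sum_j|\rho_{ij}|\,\mathbb E_Uw_j(Z_j)\le\frac{1+B+\kappa D}2.$$

Taking the supremum over $g$ and $i$ gives $D\le(1+B)/(2-\kappa)$. ∎

**Smoothing.** Fix an output $y$, and let $U_0(z)=\ln M(y|X(z))$. Convolve $U_0$ in each coordinate with a smooth probability density $\chi_\eta$ supported in $[-\eta,\eta]$, and call the result $U_\eta$.

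By (3) and the monotonicity of $u_j$, the function $U_\eta$ is $(\Theta+\eta)$-admissible, with $w_j$ the derivative of the smoothed $u_j\circ X_j$. As $\eta\to0$, $U_\eta(Z)\to U_0(Z)$ boundedly and almost surely, because no $Z_j$ has an atom. Thus $\mathbb E_{U_\eta}$ converges to the posterior expectation given $y$.

## Appendix B. Proof of Theorem 1

Fix $y$. Put $\gamma=2-\kappa$, $r=\gamma/32$ and $\mathcal S=\{j:|\rho_{jk}|>r\}$. This set contains $k$.

*Step 1: remove the strongly correlated attributes.* Let $U^*$ be the minimum of $U_0$ over the coordinates in $\mathcal S$. It satisfies (3) in the remaining coordinates, and

$$0\le U_0-U^*\le\sum_{j\in\mathcal S}V_j\le\kappa_k/r.$$

*Step 2: condition on $Z_k=s$.* For $j\notin\mathcal S$, write $Z_j=\rho_{jk}s+\sigma_jZ_j'$, where $\sigma_j^2=1-\rho_{jk}^2\ge1-r^2\ge\frac12$. The Gaussian vector $Z'$ has unit variances and correlations $(\rho_{ij}-\rho_{ik}\rho_{jk})/(\sigma_i\sigma_j)$. Its load is at most

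$$\frac{\kappa+r\kappa}{1-r^2}=\frac\kappa{1-r}\le2-\frac\gamma2.$$

As a function of $Z'$, the smoothing $U^*_\eta$ is $B$-admissible with the same $V_j$ and with $B=\sqrt2(\Theta+\eta+r|s|)$. Let $h_\eta(s)=\mathbb E[e^{U^*_\eta}\mid Z_k=s]$. Differentiating and applying Lemma 7 to $Z'$ gives

$$|(\ln h_\eta)'(s)|\le\sum_{j\notin\mathcal S}\frac{|\rho_{jk}|}{\sigma_j}V_j\frac{1+B}{\gamma/2}\le\kappa_k\left(\frac{4(1+\Theta+\eta)}\gamma+\frac{|s|}8\right).$$

Integrate and let $\eta\to0$. The function $h(s)=\mathbb E[e^{U^*}\mid Z_k=s]$ then satisfies

$$\left|\ln\frac{h(s)}{h(0)}\right|\le\kappa_k\Psi(s),\qquad\Psi(s)=\frac{4(1+\Theta)}\gamma|s|+\frac{s^2}{16}.\tag{7}$$

*Step 3: average over a level.* Since $\kappa_k\le2$, (7) and Jensen's inequality give, for each level $a$,

$$\left|\ln\frac{\mathbb E[h(Z_k)\mid X_k=a]}{h(0)}\right|\le\frac{\kappa_k}2\ln\mathbb E[e^{2\Psi(Z_k)}\mid X_k=a]\le\frac{\kappa_k}2\ln\frac{\mathbb Ee^{2\Psi(N)}}\beta.$$

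A Gaussian integral gives $\mathbb Ee^{b|N|+N^2/8}\le3e^{b^2}$. Combining this with Step 1,

$$L_k\le\kappa_k\left(\frac{32}\gamma+\ln\frac3\beta+\frac{64(1+\Theta)^2}{\gamma^2}\right).$$

The theorem follows because $\gamma\le2$. ∎

## Appendix C. Proof of Theorem 2

A *gadget* consists of a standard normal root, a set of attributes, a mechanism and a designated output. Each attribute is the sign of a linear form in the root and further independent standard normals. Let $q$ be the posterior density of the root given the designated output. We start from the gadget with no attributes, for which $q=\varphi$.

*Step 1: add a level.* Fix an integer $r\ge1$ and a number $b>2$, and put $A=(r+1)\varepsilon$. Take an even number $m$ of independent copies of the current gadget, with roots $G_1,\dots,G_m$. Take a new root $s$, and put $\eta=b/(m\varepsilon)$.

For each $i$, add $r$ copies of the attribute $1\{G_i>0\}$ and one *link* $1\{G_i\pm\eta s>0\}$. Use each sign for half of the indices. These $r+1$ attributes are reported independently of all others, as specified in Step 2.

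Let $\ell(g,x)$ be the likelihood of their designated reports, up to a constant, when $G_i=g$ and $\pm\eta s=x$. Put $\Gamma(x)=\int q(g)\ell(g,x)\,dg$. The new density is proportional to

$$\varphi(s)\,[\Gamma(\eta s)\Gamma(-\eta s)]^{m/2}.$$

Like $q$, it is even, bounded and continuous. In both cases below, $\ln\Gamma$ is Lipschitz and has one-sided derivatives at 0. After division by $\Gamma(0)^m$, the factor multiplying $\varphi$ is at most $e^{O(|s|)}$ uniformly in $m$, and it converges to $e^{-\lambda|s|}$, where

$$\lambda=\frac b{2\varepsilon}\cdot\frac{\Gamma'(0-)-\Gamma'(0+)}{\Gamma(0)}.\tag{8}$$

By dominated convergence, the new density at 0 tends to $1/\int e^{-s^2/2-\lambda|s|}ds>\lambda/2$. So if $\lambda/q(0)$ is a constant greater than 2, repeating the step with large enough $m$ makes $q(0)$ arbitrarily large.

*Step 2: choose the reports.* For (a), take $r=1$. Report the parity of the copy and the link by RR, and designate the output "equal". Each attribute enters one report, so the mechanism is attribute-wise private. Here $\ell=e^{-\varepsilon}$ if $g$ and $g+x$ have different signs, and $\ell=1$ otherwise. Therefore

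$$\Gamma(x)=1-(1-e^{-\varepsilon})\int_0^{|x|}q,\qquad\lambda=b\,\frac{1-e^{-\varepsilon}}\varepsilon\,q(0).$$

Choose $b\in(2,\kappa_0)$. For small $\varepsilon$, we have $\lambda/q(0)>2$ and $A+b<\kappa_0$.

For (b), choose $r$ so that $2\le A\le2.05$, and let $b=2.9$. Apply RR to every attribute and designate the all-ones output. Then $\ell=\exp(r\varepsilon1\{g>0\}+\varepsilon1\{g+x>0\})$, so

$$\Gamma(0)=\frac{1+e^A}2,\qquad\Gamma'(0+)=(e^\varepsilon-1)q(0),\qquad\Gamma'(0-)=e^{A-\varepsilon}\,\Gamma'(0+).$$

By (8),

$$\frac\lambda{q(0)}=b\cdot\frac{1-e^{-\varepsilon}}\varepsilon\cdot\frac{e^A-e^\varepsilon}{e^A+1}\ge2.9\cdot0.975\cdot0.755>2.1.$$

Also $A+b\le4.95<\kappa_0$.

*Step 3: attach the target.* Take $m$ copies of the final gadget and a new root $s$. Add $X_k=1\{s>0\}$ and the links $1\{G_i+\eta s>0\}$, now with $\eta=b_0/(m\varepsilon)$. Report these by RR and designate the output 1 for each.

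As $m\to\infty$, the posterior of $s$ given all reports except that of $X_k$ tends to $\mathcal N(\lambda_0,1)$, where $\lambda_0=(2b_0/\varepsilon)\tanh(\varepsilon/2)\,q(0)$. The report of $X_k$ only raises the odds that $s>0$. Since $q(0)$ is arbitrarily large, we can arrange $L_k\ge T$. Only the last links are correlated with $s$, so $\sum_{j\ne k}\varepsilon|\rho_{jk}|\le b_0$.

*Step 4: bound the load.* An attribute attached to a node receives load at most $A$ from that node's attributes and at most $b$ from its children's links. A link also receives at most $A\eta$ from its parent's attributes and at most $m\varepsilon\eta^2\le b\eta$ from its siblings' links. All other correlations vanish. So $\kappa\le(A+b)(1+\max\eta)$, which is at most $\kappa_0$ when every $m$ is large. ∎

## Appendix D. Proof of Theorem 3

Write $X_j=1\{Z_j>\theta_j\}$ and $p=\mathbb EX_k$. Let $f$ be the function in (S2) for $\theta_k$, so that $zf-f'=1\{z>\theta_k\}-p$.

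*Step 1: covariances.* Put $\rho=\rho_{jk}$, $\sigma=\sqrt{1-\rho^2}$ and $\chi(z)=\chi_\eta(z-\theta_j)$. Integration by parts against the smoothed $X_j$ gives

$$\operatorname{Cov}(X_j,X_k)=\lim_{\eta\to0}\rho\,\mathbb E[f(Z_k)\chi(Z_j)]=\rho\,\varphi(\theta_j)\,\mathbb Ef(\rho\theta_j+\sigma N).\tag{9}$$

The factor multiplying $\rho$ is positive and continuous in $(\theta_j,\theta_k,\rho)$, which ranges over a compact set determined by $\beta$. It therefore lies in $[c,C]$. This proves $c\kappa_k\le\Pi_k\le C\kappa_k$.

*Step 2: a two-coordinate estimate.* Let $\kappa\le1$, $\eta\le1$ and $U=U_\eta$. Lemma 7 gives $\mathbb E_U|\partial_lU|\le C\varepsilon_l$ for all $l$. We claim that

$$\bigl|\mathbb E_U[f(Z_k)\chi(Z_j)]-\mathbb E[f(Z_k)\chi(Z_j)]\bigr|\le C\kappa.\tag{10}$$

Put $Z^\perp=Z_k-\rho Z_j$, $g_u(z)=f(u+\rho z)\chi(z)$ and $\psi(u)=\mathbb Eg_u(N)$. By (S2), $\int|g_u|\le1$ and $\psi$ is 1-Lipschitz.

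Apply (6) with $W=Z_j$ and $H=F_{g_{Z^\perp}}(Z_j)$. The variable $Z^\perp$ is constant in the direction $d$, and $|H|\le1$ by (S1). Hence

$$\bigl|\mathbb E_U[f(Z_k)\chi(Z_j)]-\mathbb E_U\psi(Z^\perp)\bigr|\le C\kappa.$$

If $\sigma>0$, apply (6) again with $W=Z^\perp/\sigma$ and $H=F_{\psi(\sigma\cdot)}(W)$. Now $d_l=(\rho_{lk}-\rho\rho_{lj})/\sigma$, and $|H|\le2\sigma$ by (S3). The factors of $\sigma$ cancel, leaving

$$|\mathbb E_U\psi(Z^\perp)-\mathbb E\psi(Z^\perp)|\le C\kappa.$$

For $\sigma=0$ this difference is zero. Since $\mathbb E\psi(Z^\perp)=\mathbb E[f(Z_k)\chi(Z_j)]$, (10) follows.

*Step 3: the posterior.* Applying (6) with $W=Z_k$ and $H=f(Z_k)$ gives

$$\mathbb E_UX_k-p=\sum_j\rho_{jk}\,\mathbb E_U[f(Z_k)\partial_jU].$$

Here $f>0$ and $|\partial_jU|\le\varepsilon_j\chi_\eta(Z_j-\theta_j)$. Use (9) and (10), and let $\eta\to0$:

$$|P(X_k=1\mid y)-p|\le\sum_j\varepsilon_j|\operatorname{Cov}(X_j,X_k)|+C\kappa\kappa_k.$$

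For RR, take $y_j=1$ exactly when $\rho_{jk}\ge0$. Then $\rho_{jk}\partial_jU=|\rho_{jk}|\varepsilon_j\chi_\eta(Z_j-\theta_j)$, so the reverse inequality holds with error $-C\kappa\kappa_k$.

By Bayes' rule, $L_k=\max_y|\operatorname{logit}P(X_k=1\mid y)-\operatorname{logit}p|$. The posterior is within $C\kappa$ of $p$, so for $\kappa\le c$,

$$L_k=(1+O(\kappa))\max_y\frac{|P(X_k=1\mid y)-p|}{p(1-p)}.$$

Together with $\kappa_k\le C\Pi_k$, this proves both statements about $L_k$. Applying them with only $\varepsilon_j$ nonzero shows that $L_{j\to k}$ is within a factor $1\pm C\kappa$ of term $j$ of (4). Summing gives the statement about $S_k$. ∎

## Appendix E. Proof of Theorem 4

For a given $k$, put $a=(I+\Lambda\Sigma\Lambda)^{-1}\Lambda\rho_k$, $T=a^\top\Lambda Z$ and $d=\rho_k-\Sigma\Lambda a$. Direct calculation gives

$$d_j=\operatorname{Cov}(Z_k-T,Z_j),\quad\Lambda d=a,\quad d_k=1-R_k^2,\quad|a|^2+\operatorname{Var}T=R_k^2.\tag{11}$$

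### Part (a)

The hypothesis lets us assume that $R$, and hence every $\varepsilon_j$, is below a small constant depending on $\beta$.

*Step 1: reduce to Gaussian observations.* Let $\sigma_{jl}=\operatorname{sign}(Z_j-\theta_{jl})$. We can write

$$M_j(y|X_j)=\nu(y)+\sum_le_l(y)\sigma_{jl},$$

where $\nu=\frac12(M_j(\cdot|0)+M_j(\cdot|t_j-1))$ and $e_l=\frac12(M_j(\cdot|l)-M_j(\cdot|l-1))$. Each $e_l$ sums to zero, and LDP gives $|e_l|\le\varepsilon_j\nu$.

Observe $O_{jl}=(2\varepsilon_j/\beta)\sigma_{jl}+N_{jl}$, with independent standard normal noises. Given $Z$, the mean of $\operatorname{sign}O_{jl}$ is $\tau_j\sigma_{jl}$, where $\tau_j=2\Phi(2\varepsilon_j/\beta)-1\ge t_j\varepsilon_j$. So $\nu+\sum_le_l\operatorname{sign}(O_{jl})/\tau_j$ is a probability vector, and sampling from it simulates $M_j$. (If $\varepsilon_j=0$, sample from $\nu$.) It therefore suffices to bound the leakage of $O$.

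Put $\eta=\beta^2\delta/(8n)$. Replace the sign in $\sigma_{jl}$ by a smooth nondecreasing function $s_\eta$ that agrees with it outside $[-\eta,\eta]$ and has $s_\eta'\le2/\eta$. Given any level of $X_k$, this changes the observation with probability at most $n\eta/\beta^2=\delta/8$.

Let $x_{jl}(z)=(2\varepsilon_j/\beta)s_\eta(z_j-\theta_{jl})$ and $O^v=x(Z)+B_v$, where $B$ is an independent standard Brownian motion. The smoothed observation is $O^1$. Put $q=\ln(2/(\beta^2\delta))\ge2$, and define

$$g_{jl}(z)=\tfrac12s_\eta'(z-\theta_{jl}),\qquad D(v)=\max_{j,l}\bigl\|\mathbb E[g_{jl}(Z_j)\mid O^v]\bigr\|_q.$$

Each $g_{jl}$ is a probability density, and $D(v)\le1/\eta$.

*Step 2: compare two noise levels.* We claim that for every $k$, every bounded $g$ and $0<v'<v$,

$$\bigl\|\mathbb E[g(Z_k)\mid O^v]-\mathbb Eg(N)\bigr\|_q\le C\|F_g\|_\infty R_k\sqrt q\left(1+\frac{D(v')}{\sqrt{v-v'}}\right).\tag{12}$$

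The posterior given $O^v$ is the tilt by $U(z)=-|O^v-x(z)|^2/(2v)$. Apply (6) with $W=Z_k-T$ and $H=F_g(Z_k)$. By (11),

$$d_k\bigl(\mathbb E[g(Z_k)\mid O^v]-\mathbb Eg(N)\bigr)=\mathbb E[(R_k^2Z_k-T)H\mid O^v]-\mathbb E[b\cdot B_v/v\mid O^v],$$

where $b_{jl}=(4/\beta)\,a_jH\,g_{jl}(Z_j)$. Since $\|N\|_q\le\sqrt q$, the first term has $L^q$ norm at most $2\|F_g\|_\infty R_k\sqrt q$.

For the second term, let $\Delta=B_v-B_{v'}$. Then $\mathbb E[\Delta\mid Z,B_v]=(v-v')B_v/v$. Also, $\Delta$ is independent of $(Z,O^{v'})$, and $O^v=O^{v'}+\Delta$. With $\hat b=\mathbb E[b\mid O^{v'}]$, it follows that

$$\mathbb E[b\cdot B_v/v\mid O^v]=\frac{\mathbb E[b\cdot\Delta\mid O^v]}{v-v'}=\frac{\mathbb E[\hat b\cdot\Delta\mid O^v]}{v-v'}.$$

Given $O^{v'}$, the variable $\hat b\cdot\Delta$ is centred Gaussian with variance $(v-v')|\hat b|^2$. So the second term has norm at most $\sqrt{q/(v-v')}\,\bigl\||\hat b|\bigr\|_q$. Minkowski's inequality in $L^{q/2}$ gives

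$$\bigl\||\hat b|\bigr\|_q^2\le\sum_{j,l}\|\hat b_{jl}\|_q^2\le C\|F_g\|_\infty^2|a|^2D(v')^2.$$

As $|a|\le R_k$ and $d_k\ge\frac12$, this proves (12).

*Step 3: iterate.* Let $m=\lceil\log_2(1/\eta)\rceil$ and $v_i=\frac12-\frac i{4m}$ for $0\le i\le m$. The hypothesis makes $R\sqrt{qm}$ as small a constant as we wish. Apply (12) to each $g_{jl}$, with $k=j$, and use (S1):

$$D(v_i)\le1+\tfrac12D(v_{i+1}).$$

Therefore $D(\frac12)\le2+2^{-m}/\eta\le3$.

*Step 4: conclude.* Apply (12) with $v=1$, $v'=\frac12$ and $g$ the indicator of a level of $X_k$, for which $\|F_g\|_\infty\le2$ by (S2). By Markov's inequality, outside an event of probability $e^{-q}/\beta$, every level has posterior probability within $CR_k\sqrt q\le\beta/2$ of its prior. There, all log-likelihood ratios between levels are at most $\varepsilon'=CR_k\sqrt q\le1$.

Given any level, the exceptional event has probability at most $e^{-q}/\beta^2=\delta/2$. Undoing the smoothing adds at most $(1+e)\delta/8<\delta/2$. Hence $L_k^\delta\le\varepsilon'$. ∎

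### Part (b)

Choose one threshold $\theta_j$ per attribute, and report $1\{Z_j>\theta_j\}$ by RR. Write the centred bit as $\xi_j=\alpha_jZ_j+\zeta_j$, where $\alpha_j=\varphi(\theta_j)\ge c$. The Hermite expansion of $\zeta_j$ starts at degree two. Hence $\zeta_j$ is uncorrelated with $Z$, and $|\operatorname{Cov}(\zeta_i,\zeta_j)|\le\rho_{ij}^2$.

Since $\varepsilon_j\le1$, an affine function of report $j$ has the form $\tilde Y_j=\varepsilon_j\xi_j/\alpha_j+e_j$. Given $Z$, the noises $e_j$ are independent and centred, with variance at most $C$.

Let $Q^2=\operatorname{Var}\mathbb E[\xi_k\mid Y]$, so that $\operatorname{Cov}(\xi_k,A)\le Q\sqrt{\operatorname{Var}A}$ for every statistic $A(Y)$. Let $J^2=\sum_j\varepsilon_j^2\rho_{jk}^4$.

First take $A=\sum_ja_j\tilde Y_j$. By (11) and Cauchy–Schwarz, $\operatorname{Cov}(\xi_k,A)\ge\alpha_kR_k^2-CR_kJ$. Moreover,

$$\operatorname{Var}A\le\operatorname{Var}T+C\sum_{i,j}|a_ia_j|\varepsilon_i\varepsilon_j\rho_{ij}^2+C|a|^2\le CR_k^2,$$

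by $2|a_ia_j|\varepsilon_i\varepsilon_j\le a_i^2\varepsilon_j^2+a_j^2\varepsilon_i^2$ and the hypothesis. Thus $R_k\le C(Q+J)$.

Next take $A=\sum_j\varepsilon_j\rho_{jk}^3\tilde Y_j$. By (9), $\operatorname{Cov}(\xi_k,A)\ge cJ^2$. By Cauchy–Schwarz and the hypothesis,

$$\sqrt{\operatorname{Var}A}\le C\sum_j\varepsilon_j^2|\rho_{jk}|^3+CJ\le CJ.$$

Thus $J\le CQ$, and so $Q\ge cR_k$.

By averaging over levels, the channel from the bit of $X_k$ to $Y$ is $(L_k^\delta,\delta)$-private. Every $(\varepsilon',\delta)$-private channel on a bit is a post-processing of the channel that openly reveals the bit with probability $\delta$ and otherwise applies RR with budget $\varepsilon'$ [9]. Consequently $Q^2\le\delta+(L_k^\delta)^2$. For $\delta\le cR_k^2$, this gives $L_k^\delta\ge cR_k$. ∎

## Appendix F. Proof of Proposition 6

Let $s,G_1,\dots,G_m$ be independent standard normals, and let $X_k=1\{s>0\}$. The other latent variables are $G_i$ and $(G_i+\eta s)/\sqrt{1+\eta^2}$. For small $\eta$, all absolute row sums of $\Sigma$ are at most 3.

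Fix $b>0$. Let $\omega$ be the indicator of $[0,2b)+4b\mathbb Z$, and put $\omega_\eta(g)=1\{|g|\le1\}\,\omega(g/\eta)$. An OUE output with ones on a set $A$ of levels has likelihood proportional to $e^{\varepsilon1\{x\in A\}}$. So for small $\eta$ we can place finitely many thresholds in $[-2,2]$ such that one output has likelihood proportional to

$$\prod_i\exp\bigl(\varepsilon\omega_\eta(G_i)+\varepsilon\omega_\eta(G_i+\eta(s-b))\bigr).$$

As $\eta\to0$, its conditional expectation given $s$ tends to $(c_1+c_2H(s-b))^m$. Here $c_1,c_2>0$, and $H(x)$ is the average of $\omega(u)\omega(u+x)$ over a period. The function $H$ is a triangular wave with maxima exactly on $4b\mathbb Z$.

As $m\to\infty$, the limiting posterior of $s$ concentrates on $b+4b\mathbb Z$, with weights proportional to $\varphi$. Under these weights, the odds of $s>0$ tend to infinity with $b$. Choosing $b$, then $m$, then $\eta$ gives $L_k\ge T$.

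For GRR on the same data, $\kappa\le6\varepsilon\le1$. Theorem 1 with $\Theta=2$ and $\beta=\frac12$ gives $L_k\le C_1\varepsilon$. ∎
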